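\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bbf}{\bm{f}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\step}[1]{\smallskip\noindent{\sc #1}}

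\title{A Short Proof of the Optimal Rate for\\
Factor Augmented Sparse Throughput ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the convergence rate that Fan and Gu
established for their FAST-NN estimator in high-dimensional nonparametric
regression. Both halves of the argument are proved from scratch. The oracle-type
inequality comes from a direct computation of exponential moments, without
chaining or peeling. The approximation theorem for ReLU networks of constant
depth comes from one two-layer gate, which extracts digits, reads tables and
multiplies, all without error. The rate, the probability bound and the range of
tuning parameters are those of the original theorem. The proof also applies to
an unrestricted variable selection matrix, as in the definition of the estimator.
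\end{abstract}

\section{Introduction}

A regression problem with many dependent covariates becomes tractable when the
response depends on a few common factors and a few individual variables.
\citet{FG} designed the Factor Augmented Sparse Throughput Neural Network
(FAST-NN) estimator for this situation and proved that its rate is minimax
optimal up to logarithmic factors. Their upper bound combines an oracle-type
inequality with an approximation theorem, and each has a long proof. We show
that three short lemmas are enough for the two together.

\subsection{Penalized least squares}

Fast rates for least squares are often derived by localization. One bounds an
empirical process on a small ball by chaining, peels over the radius, and
compares the empirical and population norms in a separate argument. A sparsity
penalty calls for further peeling. Complexity regularization
\citep{Barron,HCB} is an alternative: one bounds an exponential moment for
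each member of a discrete class and adds the bounds, with weights supplied by
the penalty. This suits FAST-NN, because discretizing at the single scale $1/n$
costs only the logarithm that the rate already contains.

\subsection{Approximation by neural networks}

A network of constant depth and width $N$ has about $N^2$ weights, enough to
store Taylor polynomials of a smooth function on $N^2$ cells. The usual
construction \citep{Lu,FG,Nagler} locates the cell and retrieves the
coefficients through a theorem on piecewise linear interpolation at $N^2$ knots.
It then evaluates the polynomial with separate networks that approximate
monomials and products. If the input is first expanded into a bounded number of
digits in base about $N^{1/d}$, both tasks reduce to one-line identities.

\subsection{The problem under study}

The data are $n$ independent copies of $(\bx,y)\in\R^p\times\R$, where
\begin{align}\label{eq:model}
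 \bx=\bB\bbf+\bu,\qquad y=m^*(\bbf,\bu_{\cJ})+\varepsilon,\qquad
 \E[\varepsilon\mid\bbf,\bu]=0 .
\end{align}
The vectors $\bbf\in\R^r$ and $\bu\in\R^p$ are latent, and neither
$\bB\in\R^{p\times r}$ nor $\cJ\subset\{1,\dots,p\}$ is known. Suppose that
$m^*$ is a composition of smooth functions whose smallest ratio of smoothness to
dimension is $\gamma^*$. The main theorem of \citet[Section 4.2]{FG} says that
the well-tuned FAST-NN estimator has squared error of order
\[
 \Big(\frac{\log n}{n}\Big)^{\frac{2\gamma^*}{2\gamma^*+1}}
 +\frac{\log p}{n}+\frac{1\wedge r}{\nu^2p}
\]
with high probability, both in sample and out of sample. Here $\nu$ measures the
quality of the projection that estimates $\bbf$. Our goal is a simple and
complete proof of this theorem, stated below as Theorem~\ref{thm:rate}.

\subsection{Contributions of the paper}

On the statistical side, we put the noise, the gap between the two norms and the
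penalty into a single supremum and bound its exponential moment. The sum over all
sparsity patterns is evaluated by the binomial theorem. We round the
\emph{outputs} of the variable selection layer instead of its weights, so those
weights need no bound.

On the approximation side, we build the network from the gate
\[
 \Gamma(y,t)=\sigma\big(y-\Lambda\sigma(-t)\big)-\sigma\big(y-\Lambda\sigma(1-t)\big),
 \qquad \sigma(t)=\max\{t,0\},
\]
and one median. Outside a thin set, the gates evaluate a piecewise Taylor
polynomial exactly at a rounded copy of the input. There is no interpolation
theorem to prove and no multiplication error to track.

The individual devices have precedents, which are credited in
Appendix~\ref{sec:related}. Our contribution is to arrange them so that the
technical parts of the earlier proof are no longer needed.

\medskip\noindent\textbf{Organization.}
Sections~\ref{sec:model} and~\ref{sec:method} recall the function classes and
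the estimator, and Section~\ref{sec:theory} states the results.
Appendix~\ref{sec:related} compares the argument with earlier work.
Appendices~\ref{sec:proof-stat} and~\ref{sec:proof-approx} contain the proofs.

\medskip\noindent\textbf{Notations.}
We write $[k]=\{1,\dots,k\}$, and $\vee$ and $\wedge$ for maximum and minimum.
The relation $a\lesssim b$ means that $a/b$ is bounded by a constant, and
$a\asymp b$ means $a\lesssim b\lesssim a$. For a matrix, $\|\cdot\|$ is the
operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The
truncation at level $M$ is $T_M(t)=(-M)\vee(t\wedge M)$. Scalar functions act on
vectors entrywise.

\section{Model}\label{sec:model}

\subsection{Smoothness and hierarchical composition}

We work in model \eqref{eq:model} with $r+|\cJ|\ge1$. Either $r=0$ or
$\cJ=\emptyset$ is allowed.

\begin{definition}[$(\beta,C)$-smooth function]\label{def:smooth}
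Let $\beta,C>0$ and $k=\lceil\beta\rceil-1$. A $k$ times continuously
differentiable function $g$ on $\R^d$ or $[0,1]^d$ is $(\beta,C)$-smooth if
\[
 |\partial^{\balpha}g(\bx)-\partial^{\balpha}g(\bz)|\le C\|\bx-\bz\|_2^{\beta-k}
 \quad(|\balpha|=k),\qquad
 |\partial^{\balpha}g(\bm 0)|\le C\quad(|\balpha|\le k).
\]
\end{definition}

By the mean value theorem, on a fixed cube all derivatives of order at most $k$
are bounded in terms of $C,d,k$ and the cube. So is the Lipschitz constant when
$\beta\ge1$. \citet{FG} leave the normalization of the lower derivatives
implicit and use it in Step 1 of their approximation proof. Any given function
that meets the first requirement also meets the second once $C$ is enlarged.

\begin{definition}[Hierarchical composition model; \citealp{KL}]
Fix $C$ and a bounded set $\cP\subset[1,\infty)\times\mathbb N^+$. Let
$\cH(d,0,\cP)$ consist of the coordinate functions on $\R^d$. For $l\ge1$, let
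$\cH(d,l,\cP)$ consist of all $g(f_1,\dots,f_t)$ such that
$f_1,\dots,f_t\in\cH(d,l-1,\cP)$ and $g:\R^t\to\R$ is $(\beta,C)$-smooth for
some $(\beta,t)\in\cP$. Put $\gamma^*=\inf_{(\beta,t)\in\cP}\beta/t$.
\end{definition}

\subsection{ReLU neural networks}

\begin{definition}[Network class]
The class $\cG(L,d,N,M,B)$ consists of the functions
\[
 T_M\circ\mathcal L_{L+1}\circ\sigma\circ\mathcal L_L\circ\cdots\circ\sigma\circ\mathcal L_1:\R^d\to\R
\]
with $L$ hidden layers of $N$ units each. The maps $\mathcal L_\ell$ are affine,
and their weights (matrix entries and biases) lie in $[-B,B]$. When $M=\infty$
there is no truncation.
\end{definition}

For $B\ge1$ this class grows with $N$ and with $L\ge1$, since one can add zero
units and insert identity layers after a hidden layer. We call this padding.

\section{Methodology}\label{sec:method}

Let $\bar r\ge r$. The factors are estimated by
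$\tilde\bbf=p^{-1}\bW^\top\bx$, where $\bW\in\R^{p\times\bar r}$ is a
diversified projection matrix \citep{FL}. It is chosen independently of the
sample, and we treat it as fixed. Put $\bH=p^{-1}\bW^\top\bB$, and suppose that
its smallest singular value $\nu$ is positive. If $r=0$, set $\nu=1$.

For $g\in\cG(L,\bar r+N,N,M,B)$ and $\bTheta\in\R^{p\times N}$, define
\[
 m_{g,\bTheta}(\bx)=g\big(\tilde\bbf,\,T_M(\bTheta^\top\bx)\big),\qquad
 \Psi(\bTheta)=\sum_{j,k}\Big(\frac{|\Theta_{jk}|}{\tau}\wedge1\Big).
\]
The FAST-NN estimator is $\hat m=m_{\hat g,\hat\bTheta}$, where
$(\hat g,\hat\bTheta)$ is any pair that comes within $\delta_{\mathtt{opt}}$ of
the infimum of
\begin{align}\label{eq:objective}
 \frac1n\sum_{i=1}^n\{y_i-m_{g,\bTheta}(\bx_i)\}^2+\lambda\Psi(\bTheta).
\end{align}

\section{Theory}\label{sec:theory}

The following conditions are implied by those of \citet{FG}. In them,
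$c_0\ge1$ and $b>0$ are constants.

\begin{condition}[Boundedness]\label{c:bdd}
$\|\bB\|_{\max}\vee\|\bW\|_{\max}\le c_0$, and all entries of $\bbf$ and $\bu$
lie in $[-b,b]$. In particular, $\|\bx\|_\infty\le K:=(1+c_0r)b$.
\end{condition}

\begin{condition}[Weak dependence]\label{c:dep}
$\sum_{j\ne k}|\E[u_ju_k]|\le c_0p$.
\end{condition}

\begin{condition}[Sub-Gaussian noise]\label{c:noise}
$\mathbb P(|\varepsilon|\ge t\mid\bbf,\bu)\le2e^{-t^2/c_0}$ for all $t>0$,
almost surely.
\end{condition}

\begin{condition}[Regression function]\label{c:reg}
$m^*$ is $c_0$-Lipschitz, $\|m^*\|_\infty\le M$, and $1\le M\le c_0$.
\end{condition}

For a function $\Delta$ of $(\bbf,\bu)$, write $\Delta_i=\Delta(\bbf_i,\bu_i)$,
$\|\Delta\|_n^2=n^{-1}\sum_i\Delta_i^2$ and
$\|\Delta\|_2^2=\int\Delta^2\,d\mu$, where $\mu$ is the law of $(\bbf,\bu)$. We
bound the sum of the two errors,
\[
 \mathcal E(\hat m)=\|\hat m-m^*\|_2^2+\|\hat m-m^*\|_n^2 .
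\]

\begin{theorem}[Oracle-type inequality]\label{thm:oracle}
Under Conditions~\ref{c:bdd}--\ref{c:reg}, there are constants $c_1,c_2$
depending only on $c_0$ and $b$ with the following property. Let $n,N,L\ge2$,
$1\le B<\infty$, $t>0$, and
\begin{align}\label{eq:tuning}
 \lambda\ge c_1\frac{\log(np)+L\log(BN)}{n},\qquad \tau^{-1}\ge K(BN)^{L+1}pn .
\end{align}
Put $v_n=(N^2L+N\bar r)L\log(BNn)/n$. For any fixed
$\tilde m=m_{\tilde g,\tilde\bTheta}$, with probability at least $1-3e^{-t}$,
\begin{align}\label{eq:oracle}
 \mathcal E(\hat m)\le c_2\Big\{\delta_{\mathtt{opt}}+\|\tilde m-m^*\|_2^2
 +\lambda\Psi(\tilde\bTheta)+v_n+\frac tn\Big\}.
\end{align}
Suppose also that $N\ge2(r+|\cJ|)$, $B\ge c_0\sqrt r/\nu$, and
$BM\ge\|\bx_{\cJ}\|_\infty$ almost surely. Then $\tilde m$ can be chosen with
\begin{align}\label{eq:comparator}
 \Psi(\tilde\bTheta)\le|\cJ|,\qquad
 \|\tilde m-m^*\|_2^2\le c_2(\delta_{\mathtt a}+\delta_{\mathtt f}),
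\end{align}
where
\[
 \delta_{\mathtt a}=\min_{h\in\cG(L-1,r+|\cJ|,N,M,B)}\|h-m^*\|^2_{\infty,[-2b,2b]^{r+|\cJ|}},
 \qquad
 \delta_{\mathtt f}=(1\wedge r)\frac{(1+r|\cJ|)\,\bar r}{\nu^2p}.
\]
\end{theorem}

The rate follows by choosing the architecture to balance $v_n$ and
$\delta_{\mathtt a}$.

\begin{condition}[Hyper-parameters]\label{c:arch}
For a large enough constant $c_3$ that depends only on $l$ and $\cP$,
\[
 c_3\le L\lesssim1,\quad
 N\asymp\Big(\frac n{\log n}\Big)^{\frac1{4\gamma^*+2}},\quad
 c_3\{\log n\vee\log(1/\nu)\}\le\log B\lesssim\log n,\quad
 r\le\bar r\lesssim r+1 .
\]
\end{condition}

\begin{theorem}[Optimal rate for the FAST-NN estimator; \citealp{FG}]\label{thm:rate}
Suppose that Conditions~\ref{c:bdd}--\ref{c:arch} hold and $r+|\cJ|\le c_0$.
There are constants $c_4,c_5,c_6,n_0$, depending only on $l,\cP,C$ and the
constants in these conditions, such that the following holds. If $n\ge n_0$,
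\[
 \lambda\ge c_4\frac{\log(pn)}n\qquad\text{and}\qquad\tau^{-1}\ge n^{c_5}p,
\]
then for each $m^*\in\cH(r+|\cJ|,l,\cP)$ and $t>0$, with probability at least
$1-3e^{-t}$,
\[
 \mathcal E(\hat m)\le c_6\bigg\{\delta_{\mathtt{opt}}
 +\Big(\frac{\log n}n\Big)^{\frac{2\gamma^*}{2\gamma^*+1}}
 +\lambda+\frac{1\wedge r}{\nu^2p}+\frac tn\bigg\}.
\]
\end{theorem}

To bound $\delta_{\mathtt a}$ we reprove the approximation theorem of
\citet{FG}, including the case $\beta<1$.

\begin{theorem}[Approximation at constant depth]\label{thm:approx}
Let $N\ge2$ be an integer.
\begin{itemize}
\item[(a)] For each $(\beta,C)$-smooth $g$ on $[0,1]^d$ there is
$g^\dagger\in\cG(c,d,cN,\infty,C'N^c)$ with
$\|g^\dagger-g\|_{\infty,[0,1]^d}\le C'N^{-2\beta/d}$. The integer $c$ depends
only on $d$ and $\lceil\beta\rceil$, and $C'$ depends in addition on $C$.
\item[(b)] For each $h\in\cH(d,l,\cP)$ and $R>0$ there is
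$h^\dagger\in\cG(c,d,cN,\infty,C'N^c)$ with
$\|h^\dagger-h\|_{\infty,[-R,R]^d}\le C'N^{-2\gamma^*}$. The integer $c$ depends
only on $l$ and $\cP$, and $C'$ depends in addition on $C$ and $R$.
\end{itemize}
\end{theorem}

Three details of Theorem~\ref{thm:oracle} deserve comparison with the original.
First, the original proof treats the class $\|\bTheta\|_{\max}\le B$, although
the estimator ranges over all of $\R^{p\times N}$. We treat the whole space.
Second, we state the requirements $B\ge1$ and $BM\ge\|\bx_\cJ\|_\infty$, where
the original proof uses $B\ge1$ and $M\ge\|\bx_\cJ\|_\infty$. Ours follow from
Condition~\ref{c:arch} for large $n$. Third, the original $\delta_{\mathtt f}$
has $r|\cJ|$ in place of $(1\wedge r)(1+r|\cJ|)$. The two agree within a factor
of two unless $r\ge1$ and $\cJ=\emptyset$, when the error in estimating $\bbf$
must still be counted. None of these points changes the statement of
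Theorem~\ref{thm:rate}.

\appendix

\section{Related works and comparison of proofs}\label{sec:related}

\noindent\textbf{The FAST-NN estimator.}
The model, the estimator and the theorems are due to \citet{FG}, and
\citet{Chai} extend the framework to transfer learning. The original proof is
the closest earlier one that we know. We keep its division into an oracle-type
inequality and an approximation theorem, and, up to a rescaling, its choice of
$\tilde m$. Table~\ref{tab} lists what is replaced.

\begin{table}[htb]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.45\textwidth}p{0.26\textwidth}}
\toprule
Task & \citet{FG} & This paper\\
\midrule
Discretization & Two lemmas, for bounded $\bTheta$ & Lemma~\ref{lem:round}, for all $\bTheta$\\
Noise term & Chaining, then peeling over radius and sparsity & Lemma~\ref{lem:moment}\\
Comparing the norms & A ratio-type empirical process theorem, then peeling over sparsity & The same lemma\\
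Cells and coefficients & Inductive interpolation at $N^2$ knots and an indexing lemma & Lemma~\ref{lem:gate}\\
Polynomials & Approximate monomial and product networks quoted from \citet{Lu} & The same lemma\\
Cell boundaries & $d$ nested medians and a quoted extension lemma & One median\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:rate}.}\label{tab}
\end{table}

\medskip\noindent\textbf{Oracle inequalities.}
Using a penalty as the weight in a union bound goes back to \citet{Barron}.
\citet{HCB} and \citet{KB} combine this with an independent copy of the design
and covers of variable complexity, and Lemma~\ref{lem:moment} follows that
scheme. Keeping a negative quadratic term through symmetrization is also the
idea behind offset Rademacher complexity \citep{LRS}. \citet{Li} give a recent
bound in expectation for unpenalized least squares in terms of covers on $2n$
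points. Thresholding at $\tau$ to handle the clipped penalty is taken from
\citet{OK} and \citet{FG}. Rounding network weights is standard \citep{SH}.

\medskip\noindent\textbf{Approximation.}
Multiplying by an indicator through a large negative input to a ReLU is a known
device; see \citet{PV} and \citet{KL}. The latter also use a coarse and a fine
grid. Storing $N^2$ numbers between two layers of width $O(N)$ goes back to
\citet{Huang}; see also \citet{YSJ}. \citet{LS} and \citet{SS} multiply through
binary digits, at a depth that grows with the accuracy. The use of medians near
cell boundaries is due to \citet{Lu}, and versions with $O(d)$ copies appear in
\citet{HK} and \citet{Nagler}.

\citet{Nagler} proves a sharper approximation bound than
Theorem~\ref{thm:approx}(a), for all widths and depths, and simplifies the
standard modules. That construction retains the interpolation theorem and the
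approximate monomial networks, and adds an encoding of finite differences to
gain a logarithmic factor. Appendix~\ref{sec:proof-approx} shows that none of
these is needed for the accuracy that Theorem~\ref{thm:rate} requires.

\section{Proofs for the FAST-NN estimator}\label{sec:proof-stat}

We use two textbook facts.
\begin{itemize}
\item[(F1)] A centered random variable $X$ with
$\mathbb P(|X|\ge t)\le2e^{-t^2/c_0}$ for all $t>0$ satisfies
$\E e^{sX}\le e^{\omega s^2/2}$ for all $s\in\R$, where $\omega$ depends only on
$c_0$ \citep[Proposition 2.5.2]{Ver}. We apply this to $\varepsilon$ given
$(\bbf,\bu)$.
\item[(F2)] For affine functions $\phi_1,\dots,\phi_k$ on $\R^s$, the vector
$(1\{\phi_j(\bm\theta)\ge0\})_{j\le k}$ takes at most
$\sum_{j\le s}\binom kj\le(k+1)^s$ values as $\bm\theta$ ranges over $\R^s$
\citep[Chapter 3]{AB}.
\end{itemize}
In Sections~\ref{sec:round}--\ref{sec:pf-oracle}, implied constants depend only
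on $c_0$ and $b$, and the hypotheses of the first part of
Theorem~\ref{thm:oracle} are in force. We may assume $\bar r\le n$ when proving
\eqref{eq:oracle}. Otherwise $v_n\ge1$, and the bound holds because
$\mathcal E(\hat m)\le8M^2$. Note also that $nv_n\ge1$.

\subsection{Rounding on a finite set}\label{sec:round}

\begin{lemma}\label{lem:round}
Fix $2n$ points in $[-K,K]^p$ and put $Q=7Mn^2N(BN)^{L+1}$. There are sets
$\cV_S\subset[-M,M]^{2n}$, indexed by $S\subset[p]\times[N]$, with
$|\cV_S|\le e^{O(nv_n)}Q^{|S|}$ and the following property. For every
$(g,\bTheta)$ there are a set $S$ with $|S|\le\Psi(\bTheta)$ and a vector in
$\cV_S$ that is within $3/n$ of $m_{g,\bTheta}$ at each of the points.
\end{lemma}

\begin{proof}
\step{Step 1. Round the selected variables.}
Let $\eta=n^{-1}(BN)^{-L-1}$ and $S=\{(j,k):|\Theta_{jk}|\ge\tau\}$, so that
$|S|\le\Psi(\bTheta)$. Let $\bTheta_S$ be $\bTheta$ with the entries outside $S$
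set to zero. Replace $T_M(\bTheta^\top\bx)$ by
\begin{align}\label{eq:rounded}
 \eta\big\lfloor T_M(\bTheta_S^\top\bx)/\eta\big\rfloor .
\end{align}
By \eqref{eq:tuning}, each of these $N$ inputs moves by at most
$p\tau K+\eta\le2\eta$. Each affine layer enlarges the change by a factor of at
most $BN$, so the output of $g$ moves by at most $2/n$.

The values of \eqref{eq:rounded} at the $2n$ points are determined by which of
the inequalities $(\bTheta_S^\top\bx)_k\ge j\eta$ hold. Here $\bx$ is one of the
points, $k\in[N]$, and $j$ is an integer with $-M<j\eta\le M$. There are at most
$2nN\cdot3M/\eta\le Q-1$ such inequalities, each affine in the $|S|$ free
entries. By (F2), for given $S$ the array of values has at most $Q^{|S|}$
possibilities.

\step{Step 2. Round the weights.}
The input of $g$ now has $\ell_1$ norm at most $R-1$, where
$R=1+\bar rc_0K+N(M+1)\lesssim n^2N$. Let $s_\ell$ be one plus the $\ell_1$ norm
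of the input of $\mathcal L_\ell$. Then
$s_{\ell+1}\le1+BNs_\ell\le2BNs_\ell$, so $s_\ell\le R(2BN)^{\ell-1}$.

Round each weight of $g$ toward zero to a multiple of
$\rho=\{2nR(2BN)^L\}^{-1}$. Let $e_\ell$ be the resulting change in the output
of $\mathcal L_\ell$, in the maximum norm, with $e_0=0$. Then
$e_\ell\le BNe_{\ell-1}+\rho s_\ell$. Induction gives
$e_\ell\le2\rho R(2BN)^{\ell-1}$, so $e_{L+1}\le1/n$. There are at most
$4(N^2L+N\bar r)$ weights, and $\log(1+2B/\rho)\lesssim L\log(BNn)$. Hence there
are $e^{O(nv_n)}$ rounded networks. Let $\cV_S$ collect their outputs on the
arrays of Step 1, with the inputs $\tilde\bbf$ left unchanged.
\end{proof}

\subsection{An exponential moment}

Put $\kappa=(9M^2\vee32\omega)^{-1}$ and
$\bar\varepsilon=n^{-1}\sum_i|\varepsilon_i|$. Writing
$\Delta=m_{g,\bTheta}-m^*$, define
\[
 Z=\sup_{g,\bTheta}\bigg\{\sum_{i=1}^n\big(\|\Delta\|_2^2-3\Delta_i^2+8\varepsilon_i\Delta_i\big)
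 -4n\lambda\Psi(\bTheta)\bigg\}-24\bar\varepsilon .
\]
The expression in braces is continuous in the parameters, so $Z$ is measurable.

\begin{lemma}\label{lem:moment}
If $c_1$ in \eqref{eq:tuning} is large enough, then $\E e^{\kappa Z}\le e^{O(nv_n)}$.
\end{lemma}

\begin{proof}
\step{Step 1. Pair each observation with a copy.}
Generate the sample as follows. Draw $2n$ independent copies of $(\bbf,\bu)$,
grouped in $n$ pairs. In pair $i$, a fair coin decides which member is
$(\bbf_i,\bu_i)$ and which is $(\bbf_i',\bu_i')$. Then draw $\varepsilon_i$ from
its conditional law given $(\bbf_i,\bu_i)$. All of this is done independently
over $i$, and the primed variables are independent of the sample.

Let $Z'$ be $Z$ with $\|\Delta\|_2^2$ replaced in the $i$th summand by
$\Delta(\bbf_i',\bu_i')^2$. Then $Z\le\E[Z'\mid\text{sample}]$, so
$\E e^{\kappa Z}\le\E e^{\kappa Z'}$ by Jensen's inequality.

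From now on, condition on the $2n$ copies, but not on the coins or the noise.
Apply Lemma~\ref{lem:round} to their $2n$ covariate vectors. For $\bv\in\cV_S$,
let $\delta_i,\delta_i'\in[-2M,2M]$ be the values of $\bv-m^*$ at the unprimed
and primed members of pair $i$. Moving a number within $[-2M,2M]$ by at most
$3/n$ changes its square by at most $12M/n$. The noise terms change by at most
$24\bar\varepsilon$ in total. Therefore
\begin{align}\label{eq:finite}
 Z'\le48M+\max_S\max_{\bv\in\cV_S}\bigg\{\sum_{i=1}^n
 \big(\delta_i'^2-3\delta_i^2+8\varepsilon_i\delta_i\big)-4n\lambda|S|\bigg\}.
\end{align}

\step{Step 2. Average over one pair.}
Fix $\bv$ and $i$, and let $a,a'\in[0,4M^2]$ be the squares of $\bv-m^*$ at the
two members of the pair. Integrate first over $\varepsilon_i$, using (F1) and
$32\omega\kappa\le1$, and then over the coin:
\[
 \E e^{\kappa(\delta_i'^2-3\delta_i^2+8\varepsilon_i\delta_i)}
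 \le\E e^{\kappa(\delta_i'^2-2\delta_i^2)}
 =e^{-\kappa(a+a')/2}\cosh\frac{3\kappa(a-a')}2\le1 .
\]
The last step uses $\cosh x\le e^{x^2/2}$, $(a-a')^2\le4M^2(a+a')$ and
$9M^2\kappa\le1$.

\step{Step 3. Sum over the supports.}
Exponentiate \eqref{eq:finite} and bound the maximum by a sum. By independence
over $i$ and Step 2, the conditional mean of $e^{\kappa Z'}$ is at most
\[
 e^{48\kappa M}\sum_S|\cV_S|e^{-4\kappa n\lambda|S|}
 \le e^{O(nv_n)}\big(1+Qe^{-4\kappa n\lambda}\big)^{pN}.
\]
For large $c_1$ we have $4\kappa n\lambda\ge\log(pNQ)$, and the last factor is
at most $e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:pf-oracle}

\begin{proof}
\step{Step 1. Prove \eqref{eq:oracle}.}
For $\Delta=m-m^*$, let $U(m)=\sum_i(\Delta_i^2-2\varepsilon_i\Delta_i)$. This
is the residual sum of squares of $m$ minus $\sum_i\varepsilon_i^2$. The sum in
the definition of $Z$ equals $n\mathcal E(m)-4U(m)$. Since $\hat m$ minimizes
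\eqref{eq:objective} up to $\delta_{\mathtt{opt}}$,
\begin{align}\label{eq:basic}
 n\mathcal E(\hat m)\le Z+24\bar\varepsilon+4U(\tilde m)
 +4n\lambda\Psi(\tilde\bTheta)+4n\delta_{\mathtt{opt}} .
\end{align}
Lemma~\ref{lem:moment} bounds an exponential moment of $Z$. By convexity and (F1),
\[
 \E e^{\bar\varepsilon}\le\E e^{|\varepsilon|}\le2e^{\omega/2}.
\]
For $\Delta=\tilde m-m^*$ we have $2\kappa\Delta^2\le1$. So (F1) and the
inequality $e^x\le1+2x$ on $[0,1]$ give
\[
 \E e^{\kappa U(\tilde m)}\le\big(\E e^{2\kappa\Delta_1^2}\big)^n
 \le e^{4\kappa n\|\tilde m-m^*\|_2^2}.
\]
By Markov's inequality, each of the bounds
\[
 Z\lesssim nv_n+t,\qquad\bar\varepsilon\lesssim1+t,\qquad
 U(\tilde m)\le4n\|\tilde m-m^*\|_2^2+t/\kappa
\]
fails with probability at most $e^{-t}$. Substituting them in \eqref{eq:basic}
proves \eqref{eq:oracle}.

\step{Step 2. Prove \eqref{eq:comparator}.}
Write $\cJ=\{j_1,\dots,j_{|\cJ|}\}$. Let $\tilde\bTheta$ have the entry $1/B$ at
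each position $(j_k,k)$ and zeros elsewhere. Then $\Psi(\tilde\bTheta)\le|\cJ|$
and $T_M(\tilde\bTheta^\top\bx)=(\bx_\cJ/B,\bm0)$.

Let $\bH^+$ be the pseudo-inverse of $\bH$, so that $\bH^+\bH=\bm I$ and
$\|\bH^+\|=1/\nu$. Let $\bB_\cJ$ consist of the rows of $\bB$ indexed by $\cJ$.
Put $\bz=(\bbf,\bu_\cJ)$, $\bxi=p^{-1}\bW^\top\bu$, and
\[
 \tilde\bz=\big(\bH^+\tilde\bbf,\ \bx_\cJ-\bB_\cJ\bH^+\tilde\bbf\big)
 =\bz+\big(\bH^+\bxi,\,-\bB_\cJ\bH^+\bxi\big).
\]
When $r=0$ this means $\tilde\bz=\bx_\cJ=\bz$. Conditions~\ref{c:bdd}
and~\ref{c:dep} give $\E\|\bxi\|_2^2\le c_0^2(b^2+c_0)\bar r/p$ and
$\|\bB_\cJ\|^2\le c_0^2r|\cJ|$. Hence
$\E\|\tilde\bz-\bz\|_2^2\lesssim\delta_{\mathtt f}$.

The vector $\tilde\bz$ is linear in $(\tilde\bbf,\bx_\cJ/B)$, with coefficients
bounded by $B\vee(c_0\sqrt r/\nu)=B$. One hidden layer therefore computes
$\sigma(\tilde\bz)$ and $\sigma(-\tilde\bz)$, whose difference is $\tilde\bz$.
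Follow this layer by a network $h$ that attains $\delta_{\mathtt a}$, which
exists by compactness. We obtain $\tilde g\in\cG(L,\bar r+N,N,M,B)$ with
$\tilde m(\bx)=h(\tilde\bz)$. Finally,
\[
 |h(\tilde\bz)-m^*(\bz)|\le\sqrt{\delta_{\mathtt a}}+(c_0+2M/b)\|\tilde\bz-\bz\|_2 .
\]
Indeed, if $\|\tilde\bz-\bz\|_2\le b$, then $\tilde\bz\in[-2b,2b]^{r+|\cJ|}$ and
we use the Lipschitz property of $m^*$. Otherwise we bound the left side by
$2M$. Squaring and taking expectations gives \eqref{eq:comparator}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Let $c,C'$ be the constants of Theorem~\ref{thm:approx}(b) for $R=2b$, and take
$c_3\ge c+1$. For large $n$, Condition~\ref{c:arch} gives
\[
 2(c\vee c_0)\le N\le n,\qquad
 B\ge(n\vee\nu^{-1})^{c+1}\ge C'N^c\vee K\vee\frac{c_0\sqrt r}{\nu}.
\]
Since $L\lesssim1$ and $\log(BN)\lesssim\log n$, condition \eqref{eq:tuning}
holds for large enough $c_4$ and $c_5$. So both parts of
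Theorem~\ref{thm:oracle} apply.

Apply Theorem~\ref{thm:approx}(b) to $m^*$ with $\lfloor N/c\rfloor$ in place of
$N$. Pad the network to depth $L-1$ and width $N$, and truncate it at $M$, which
cannot increase its error. This shows $\delta_{\mathtt a}\lesssim N^{-4\gamma^*}$.
Consequently,
\[
 \delta_{\mathtt a}+v_n\lesssim N^{-4\gamma^*}+\frac{N^2\log n}n
 \asymp\Big(\frac{\log n}n\Big)^{\frac{2\gamma^*}{2\gamma^*+1}},\qquad
 \delta_{\mathtt f}\lesssim\frac{1\wedge r}{\nu^2p},\qquad
 \lambda|\cJ|\lesssim\lambda .
\]
Insert these bounds in \eqref{eq:comparator} and \eqref{eq:oracle}.
\end{proof}

\section{Proof of the approximation result}\label{sec:proof-approx}

\subsection{Admissible maps}

Call a map \emph{admissible} if it is computed by an untruncated ReLU network of
depth $O(1)$, with width and output dimension $O(N)$, and with weights at most
$C'N^{O(1)}$. Here the $O(\cdot)$ constants and $C'$ have the dependence allowed
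for $c$ and $C'$ in Theorem~\ref{thm:approx}. This includes affine maps with
such coefficients.

A bounded number of admissible maps can be composed or run in parallel, and the
result is admissible. In a composition, two affine maps merge into one, and each
new weight is a sum of $O(N)$ products of at most two old weights. In a parallel
arrangement the widths add, and values are carried through extra layers by
$t=\sigma(t)-\sigma(-t)$.

\subsection{The gate}

Fix $\Lambda>1$ and recall that
\[
 \Gamma(y,t)=\sigma\big(y-\Lambda\sigma(-t)\big)-\sigma\big(y-\Lambda\sigma(1-t)\big).
\]
This is a network with two hidden layers, width at most four, and weights at
most $\Lambda$. Call $t\in\R$ \emph{clear} if $(t,t+1/\Lambda]$ contains no
integer. All integers are clear, as are integer translates of clear numbers.

\begin{lemma}\label{lem:gate}
Let $q$ be a positive integer, and let $a,a',i,j$ range over $\{0,\dots,q-1\}$.
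For $y\in[0,1]$ and clear $t\in[0,q)$,
\begin{align}\label{eq:product}
 y\lfloor t\rfloor=\sum_a a\,\Gamma(y,t-a).
\end{align}
For any table $A\in[0,1]^{q\times q}$,
\begin{align}\label{eq:table}
 A_{ij}=\sum_a\Gamma\Big(\sum_{a'}A_{aa'}\,\Gamma(1,j-a'),\ i-a\Big).
\end{align}
If $q=O(N)$ and $\Lambda\le N^{O(1)}$, the right sides are admissible functions
of $(y,t)$ and of $(i,j)$.
\end{lemma}

\begin{proof}
Let $y\in[0,1]$ and let $t$ be clear. If $t<0$, then $\Lambda\sigma(-t)>1$.
Hence $\sigma(y-\Lambda\sigma(-t))=y\,1\{t\ge0\}$. Subtracting the same identity
at $t-1$ gives
\[
 \Gamma(y,t)=y\,1\{\lfloor t\rfloor=0\}.
\]
This proves \eqref{eq:product}. In \eqref{eq:table}, the inner sum equals
$A_{aj}\in[0,1]$, and the outer sum selects $a=i$. The first formula uses $q$
gates side by side. The second uses two rows of $q$ gates, because the inner
gates do not depend on $a$. The table is the weight matrix between the two rows.
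\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
Put
\[
 q=\lceil N^{1/d}\rceil,\qquad D=2\lceil\beta\rceil,\qquad\Lambda=(2d+1)q^D,
\]
so that $N\le q^d\le2^dN$ and $\Lambda\le N^{O(1)}$. Call $\bz\in[0,1)^d$
\emph{good} if none of the intervals $(z_k,z_k+1/\Lambda]$, $k\in[d]$, contains
a multiple of $q^{-D}$.

\step{Step 1. Extract digits and multiply by them.}
The first $D$ digit vectors of $\bz$ in base $q$ are given by
\[
 \bt_1=q\bz,\qquad\ba_\ell=\lfloor\bt_\ell\rfloor,\qquad
 \bt_{\ell+1}=q(\bt_\ell-\ba_\ell).
\]
The vector $\bt_\ell\in[0,q)^d$ differs from $q^\ell\bz$ by an integer vector.
For good $\bz$ and $\ell\le D$, its entries are therefore clear: an integer in
$(q^\ell z_k,q^\ell z_k+1/\Lambda]$, divided by $q^\ell$, would be a multiple of
$q^{-D}$ in $(z_k,z_k+1/\Lambda]$. So $dD$ uses of \eqref{eq:product} with $y=1$
give an admissible map that returns $\ba_1,\dots,\ba_D$ at every good $\bz$.

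Let $\bar\bz=\sum_{\ell\le D}q^{-\ell}\ba_\ell$. For $y\in[0,1]$, the number
$y\bar z_k=\sum_{\ell\le D}q^{-\ell}\,ya_{\ell,k}$ is computed exactly by $D$
more uses of \eqref{eq:product}, and it again lies in $[0,1]$. Repeating this
$|\balpha|$ times computes $y\bar\bz^{\balpha}$ exactly, by an admissible map,
for each multi-index with $|\balpha|<\beta$.

\step{Step 2. Read the Taylor coefficients.}
Let $P_{\bw}$ be the Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1$ at
$\bw=\ba_1/q+\ba_2/q^2$. Since $\|\bar\bz-\bw\|_\infty\le q^{-2}$, Taylor's
theorem gives
\begin{align}\label{eq:taylor}
 |P_{\bw}(\bar\bz)-g(\bar\bz)|\lesssim q^{-2\beta}.
\end{align}
The point $\bw$ is determined by the integers $i=\sum_kq^{k-1}a_{1,k}$ and
$j=\sum_kq^{k-1}a_{2,k}$. They lie in $\{0,\dots,q^d-1\}$ and are linear in the
digits. Expand $P_{\bw}$ in monomials centered at the origin. Its coefficients
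are bounded by a constant $C_1$ depending only on $C,d,\lceil\beta\rceil$.
Separating their positive and negative parts, we obtain
\[
 P_{\bw}(\bar\bz)=C_1\sum_{|\balpha|<\beta}
 \big(A^{\balpha,+}_{ij}\,\bar\bz^{\balpha}-A^{\balpha,-}_{ij}\,\bar\bz^{\balpha}\big)
\]
for a bounded number of $q^d\times q^d$ tables $A^{\balpha,\pm}$ with entries in
$[0,1]$. Read each entry by \eqref{eq:table}, with $q^d$ in place of $q$, and
multiply it by $\bar\bz^{\balpha}$ as in Step 1. The result is an admissible map
$\Phi$ with $\Phi(\bz)=P_{\bw}(\bar\bz)$ at every good $\bz$.

\step{Step 3. Take a median.}
For $\bx\in[0,1]^d$, consider the $2d+1$ points
\[
 \bz^{(s)}=(1-q^{-D})\bx+\frac s\Lambda(1,\dots,1)\in[0,1)^d,\qquad s=0,\dots,2d .
\]
Each is within $q^{-D}$ of $\bx$ in the maximum norm. For fixed $k$, the
intervals $(z^{(s)}_k,z^{(s)}_k+1/\Lambda]$ partition a half-open interval of
length $q^{-D}$, so exactly one of them contains a multiple of $q^{-D}$. Each
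coordinate thus rules out one value of $s$, and at least $d+1$ of the points are
good. At a good point $\bz=\bz^{(s)}$ we have
$\|\bar\bz-\bx\|_\infty\le2q^{-D}$, and \eqref{eq:taylor} gives
\[
 |\Phi(\bz^{(s)})-g(\bx)|\lesssim q^{-2\beta}+q^{-D(\beta\wedge1)}
 \le2q^{-2\beta}\le2N^{-2\beta/d}.
\]
An interval that contains $d+1$ of $2d+1$ numbers contains their median. Hence
the same bound holds for
\[
 g^\dagger(\bx)=\operatorname*{median}_{0\le s\le2d}\Phi(\bz^{(s)})
 =\max_{I\subset\{0,\dots,2d\},\,|I|=d+1}\ \min_{s\in I}\Phi(\bz^{(s)}).
\]
This map is admissible, because $u\vee v=u+\sigma(v-u)$ and
$u\wedge v=u-\sigma(u-v)$. Padding completes the proof of (a).

\step{Step 4. Compose.}
We prove (b) by induction on $l$, together with the claim that the members of
$\cH(d,l,\cP)$ are uniformly bounded on $[-R,R]^d$. Both claims are immediate
for the coordinate functions.

Let $h=g(f_1,\dots,f_t)$ with $g$ being $(\beta,C)$-smooth, and let
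$f_k^\dagger$ be the admissible approximations of the $f_k$. On $[-R,R]^d$, all
$f_k$ and $f_k^\dagger$ are bounded by a constant $R'$. On $[-R',R']^t$, the
function $g$ and its Lipschitz constant are bounded by constants, since
$\beta\ge1$. In particular, $h$ is bounded. After an affine change of variables,
part (a) gives an admissible $g^\dagger$ with
$|g^\dagger-g|\lesssim N^{-2\beta/t}$ on this cube. Then
$h^\dagger=g^\dagger(f_1^\dagger,\dots,f_t^\dagger)$ is admissible, and on
$[-R,R]^d$,
\[
 |h^\dagger-h|\lesssim N^{-2\beta/t}+\max_k|f_k^\dagger-f_k|\lesssim N^{-2\gamma^*}.
\]
The constants are uniform over $\cP$, because $(\lceil\beta\rceil,t)$ takes only
finitely many values.
\end{proof}

\end{document}
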